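# Generation without Completion: Sharp Entry Thresholds for Low-Rank Matrix Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank matrix generative models write each sample as $USV^\top$, with shared subspaces $U,V$ and a random $R\times R$ core $S$. Completing one such matrix takes $R^2$ entries, even when the subspaces are known. We show that, for large matrices with unknown generic subspaces, learning the *distribution* takes exactly $R$ entries per matrix. With $k$ entries, $R\le k<R^2$, the minimax Wasserstein rate for $\beta$-smooth cores is $N^{-(\beta+1)/(2\beta+2R^2-k)}$ over a wide range of sample sizes $N$. For structured subspaces there are three phases, separated by two algebraic ranks: learning is impossible, then logarithmically slow, then polynomially fast. For cosine bases the transitions occur at $\lceil R^2/3\rceil$ and $R^2/2+O(R)$ entries. One two-stage estimator, which never imputes an entry, attains all the upper bounds.

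## 1 Introduction

Collections of spatial fields, sensor arrays and images often share their row and column subspaces. CoreFlow, introduced by Wu, Zhu and Xie [1], exploits this by writing $M=USV^\top$, estimating $(U,V)$, and training a generator on the small core $S$. It handles incomplete matrices by filling them in. Its guarantees concern fully observed data, and [1] leaves open a statistical theory for missing entries.

The first question for such a theory is how much of each matrix must be observed. Recovering the individual cores needs $R^2$ entries per matrix. A generator, however, needs only the law of the core.

A linear combination of $k$ entries of $USV^\top$ has the form $\langle\xi,S\rangle$ with $\operatorname{rank}\xi\le k$. Each sample therefore gives an unbiased estimate of the characteristic function of $S$ on a $k$-dimensional space of low-rank frequencies. What can be learned depends on how these spaces fill $\mathbb R^{R\times R}$. The spaces are finite in number and irregularly placed, and they must themselves be estimated from matrices that cannot be completed.

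We make three *contributions*. (i) *Threshold and minimax rate.* For generic subspaces, $R$ entries are necessary and sufficient, and we find the minimax exponent for every $k$ from $R$ to $R^2$ (Theorem 4.6). (ii) *Three phases.* For every polynomial family of rows and columns, we identify the thresholds for consistent and for polynomial-rate learning (Theorem 4.7). We evaluate them for the cosine bases used in [1]. (iii) *A dimension-free obstruction.* With $o(R)$ entries, two laws can produce identical data and be asymptotically as far apart as any two laws on the unit ball with a common mean (Theorem 4.8).

| Entries per matrix needed for | Generic subspaces | Cosine subspaces |
|---|---|---|
| consistent generation | $R$ | $\lceil R^2/3\rceil$ |
| generation at a polynomial rate | $R$ | $R^2/2+O(R)$ |
| completion of one matrix | $R^2$ | $R^2$ |

### 1.1 Related Works

*Generative modeling from partial observations.* AmbientGAN [2] and Ambient Diffusion [3] train on corrupted samples. Khan, Nahim and Ju [4] bound the error of flow matching in terms of the error of a given stochastic completion model. We ask when the data determine the law at all, and at what rate.

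*Projections and random coefficients.* A set of directions determines all compactly supported laws exactly when it lies in no projective hypersurface [5]. Rank obstructions are known for the Radon transform on matrix spaces [6]. Rates from one projection per sample are studied in random coefficient regression [7, 8], and [9] identifies moments from fewer equations than coefficients.

The closest work is that of Cholaquidis [10]. For one projection per sample along known directions, he proves the minimax rate $(\log N)^{-(\beta+1)}$ when the directions leave an angular gap and satisfy a Remez condition. He also shows that Hölder stability is equivalent to density of the directions up to sign. The analytic arguments for our first two phases follow [5, 10]. Our results concern joint projections along finitely many unknown directions, and they locate the phases in terms of the number of entries.

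*Subspace recovery and real ranks.* Cao, Liang and Valiant [11] recover the row space of a matrix from two entries per row. Our Stage I uses their idea of multiplying pairs of entries, followed by one step in the style of orthogonal iteration. Our two thresholds are versions of the generic rank and the largest typical real rank of a variety [12, 13].

## 2 Preliminaries

### 2.1 Fourier and Wasserstein distances

Let $R\ge2$ and $d=R^2$. Identify $\mathbb R^{R\times R}$ with $\mathbb R^d$ row by row. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Put $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and
$$\widehat f(\xi)=\int e^{\mathrm i\langle\xi,x\rangle}f(x)\,dx,\qquad \|f\|_{H^\beta}^2=\int|\widehat f|^2\langle\xi\rangle^{2\beta},\qquad \|g\|_w^2=\int|g|^2\langle\xi\rangle^{-2}.$$
A 1-Lipschitz function that vanishes at $0$ has bounded $H^1$ norm after multiplication by a fixed cutoff. Hence, for densities on the unit ball,
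$$W_1(f,f')\le C_d\|\widehat f-\widehat{f'}\|_w.\tag{1}$$

### 2.2 Row and column geometry

A *geometry* is a pair of polynomial maps $\phi,\psi:[-1,1]^a\to\mathbb R^R$, each with linearly independent coordinates. For $\omega=(x_l,x_l')_{l\le k}\in\Omega=[-1,1]^{2ak}$ and $t\in\mathbb R^k$, let
$$\Phi(\omega,t)=\sum_{l=1}^kt_l\,\phi(x_l)\psi(x'_l)^\top,\qquad \mathcal C_k=\Phi(\Omega\times\mathbb R^k).$$
Define the *identification rank* and the *stability rank* by
$$k_{\rm id}=\min\{k:\mathcal C_k\text{ has nonempty interior}\},\qquad k_{\rm st}=\min\{k:\mathcal C_k\text{ is dense in }\mathbb R^d\}.$$
Then $R\le k_{\rm id}\le k_{\rm st}\le R^2$. The *generic geometry* is $\phi(x)=\psi(x)=x$ with $a=R$. There $\mathcal C_k$ is the set of matrices of rank at most $k$, so $k_{\rm id}=k_{\rm st}=R$.

## 3 Algorithm

### 3.1 Settings and Goal

Let $M_n=US_nV^\top\sim p_M$ for $n\le N$. The matrices $U,V\in\mathbb R^{m\times R}$ are unknown and have orthonormal columns. The cores are i.i.d. with unknown density $f$. Write $u_i=\sqrt m\,U^\top e_i$ and $v_j=\sqrt m\,V^\top e_j$ for the rescaled rows.

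Fix $1\le k\le d$. For each $n$, positions $(i_{nl},j_{nl})_{l\le k}$ are drawn i.i.d. uniformly from $[m]^2$, independently of everything else. We observe the positions and
$$y_{nl}=m\,(M_n)_{i_{nl}j_{nl}}=\langle u_{i_{nl}}v_{j_{nl}}^\top,S_n\rangle .$$
Thus $y_n=A_nS_n$, where $A_n\in\mathbb R^{k\times d}$ is unknown.

**Goal.** We estimate the law $p_M$ of the complete matrix in $W_1$ with Frobenius cost.

**Notation.** The class $\mathcal H$ and the parameters $\beta,F,\kappa,B,\eta$ are defined in Section 4. Positive constants $c,C$ may depend on $R,k,\beta,F,\kappa,\phi,\psi$, but never on $N,m,B,\eta$. Stars mark learned quantities. We assume $3\mid N$ and split the data into three equal parts.

### 3.2 Stage I: learning the rows from pairs of entries

Let $z_n=y_{n1}y_{n2}$, and let $\iota_n=((i_{n1},j_{n1}),(i_{n2},j_{n2}))$. Then $\mathbb E[z_n\mid\iota_n]=m^2\Theta_{\iota_n}$, where
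$$\Theta=(U\otimes V)\Sigma(U\otimes V)^\top,\qquad\Sigma=\mathbb E[\operatorname{vec}S\,(\operatorname{vec}S)^\top].$$
Consider all matrices of this form with rescaled rows bounded by $B$ and $\|\Sigma\|\le1$. Let $\mathcal N$ be a minimal Frobenius net inside this set, of small constant radius. On the first part of the data, minimize $\sum_n(z_n-m^2\Theta'_{\iota_n})^2$ over $\Theta'\in\mathcal N$. Call the minimizer $\bar\Theta$ and its factors $\bar U,\bar V$.

On the second part, form the matrix $X\in\mathbb R^{m\times R}$ with rows
$$X_i=\frac{3m}{N}\sum_n\mathbf 1\{i_{n1}=i\}\,z_n\,\langle\bar v_{j_{n1}},\bar v_{j_{n2}}\rangle\,\bar u_{i_{n2}},\tag{2}$$
and let $U^*$ be its polar factor. Define $V^*$ symmetrically. Let $A_n^*$ be $A_n$ computed from $(U^*,V^*)$.

### 3.3 Stage II: core-space frequency matching

This stage uses the third part of the data and parameters $0<r\le1\le L$, $K>0$ and $p\ge1$. Tile $\mathbb R^d$ by a grid of closed cubes $Q$ of diameter $r$, with the origin as a vertex. The centers satisfy $|\xi_Q|\ge r/2$.

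Say that sample $n$ *sees* $Q$ if
$$A_n^{*\top}t\in Q\quad\text{for some }t\text{ with }|t|\le\tau_Q:=Kr\,(|\xi_Q|/r)^p .$$
Let $t_{nQ}$ be the shortest such $t$, and let $I_Q$ be the set of samples that see $Q$. Let $\mathcal Q$ consist of the cubes that meet $\{|\xi|\le L\}$ and have $|I_Q|\ge\sqrt N$. For these cubes define
$$Z_Q=\frac1{|I_Q|}\sum_{n\in I_Q}e^{\mathrm i\langle t_{nQ},y_n\rangle},\qquad \Lambda_Qg=\frac1{|I_Q|}\sum_{n\in I_Q}g(A_n^{*\top}t_{nQ}),\qquad w_Q=\int_Q\langle\xi\rangle^{-2}.$$
The estimate $f^*$ minimizes the convex loss
$$\mathcal L(f')=\sum_{Q\in\mathcal Q}w_Q\,|Z_Q-\Lambda_Q\widehat{f'}|^2$$
over $f'\in\mathcal H$. A minimizer exists by weak compactness.

**Generating a new matrix.** Draw $S\sim f^*$ and output $U^*SV^{*\top}$. Denote its law by $p_M^*$.

**Remark 3.1 (Filling in does not suffice).** With the true subspaces, the fill-in update of [1] is a Landweber iteration for $A_nS=y_n$. It converges to the projection of $S_n$ onto the row space of $A_n$. If $\Sigma$ is a multiple of the identity, the filled-in cores keep at most a fraction $k/R^2$ of the expected energy. At $k=R$ this fraction is $1/R$.

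## 4 Theoretical Properties

**Assumption 4.1 (Core law).** Let $\beta\ge0$. The density $f$ belongs to the class $\mathcal H$ of probability densities on the unit ball with $\|f\|_{H^\beta}\le F$. Here $F>\|f_0\|_{H^\beta}$ for a fixed smooth density $f_0$ that is positive exactly on the open unit ball.

**Assumption 4.2 (Shared geometry).** There is a matrix $G$ with $\|G\|,\|G^{-1}\|\le\kappa$ such that the following hold.

(i) *Incoherence:* $|u_i|\le B$ for all $i$.

(ii) *Shape:* each $Gu_i$ is a scalar multiple of a value of $\phi$.

(iii) *Spread:* $[-1,1]^a$ is divided into cubical cells $D$ of side $\eta$. There are disjoint sets $J_D\subset[m]$ with $|J_D|\ge m\eta^a/\kappa$ and $Gu_i\in\phi(D)$ for $i\in J_D$.

The same conditions hold for $V$, with $\psi$ and a matrix $G'$.

Section 5 verifies this assumption for uniformly random subspaces and for cosine bases. Define the minimax risk under the two assumptions, and the Stage I accuracy, by
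$$\mathfrak R=\inf_{\tilde p}\sup_{U,V,f}\mathbb E\,W_1(\tilde p,p_M),\qquad\delta=B^9\sqrt{\frac{m\log N}{N}}.$$

The first proposition shows that two entries per matrix locate every row.

**Proposition 4.3 (Row-wise recovery).** If $k\ge2$ and $\delta\le c$, then with probability at least $1-C/N$ there are orthogonal matrices $O,O'$ such that
$$\max_i|u_i^*-Ou_i|+\max_j|v_j^*-O'v_j|\le C\delta/B.$$

Replacing $(U,V,S)$ by $(UO^\top,VO'^\top,OSO'^\top)$ preserves $p_M$ and both assumptions. In the next two propositions we condition on a successful Stage I and make this replacement. Then
$$|U^*-U|+|V^*-V|+\max_n\|A^*_n-A_n\|\le C\delta.\tag{3}$$

**Proposition 4.4 (Core-space guarantee).** There is $r_0=r_0(d)>0$ such that the following hold.

(i) If $r\le r_0$ and $\mathcal Q$ contains every cube meeting $\{|\xi|\le L\}$, then every $f'\in\mathcal H$ satisfies
$$W_1(f',f)\le C\big(\sqrt{\mathcal L(f')}+\sqrt{\mathcal L(f)}+L^{-\beta-1}\big).$$

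(ii) For fixed $K,p$, if $\delta(L/r)^p\le c$, then
$$\mathbb E[\mathcal L(f)\mid\text{positions}]\le\sum_{Q\in\mathcal Q}\frac{w_Q}{|I_Q|}+C\delta^2(L/r)^{2p-2}.$$

When $p=1$, the subspace error is not amplified, although the inverse problem is ill-posed. The geometry enters only through the counts $|I_Q|$.

**Proposition 4.5 (Visible frequencies).** In each case below there are constants $K$, $p\ge1$ and $q\ge0$ with the following property. Suppose that
$$L/r\le N,\qquad(\delta+\eta)(L/r)^p\le c,\qquad(L/r)^q\le c\sqrt N.\tag{4}$$
Then, with probability at least $1-C/N$, all the indicated cubes satisfy $|I_Q|\ge cN(r/|\xi_Q|)^q\ge\sqrt N$.

(i) Generic geometry and $k\ge R$: all cubes meeting $\{|\xi|\le L\}$, with $p=1$ and $q=d-k$.

(ii) Any geometry and $k\ge k_{\rm st}$: all cubes meeting $\{|\xi|\le L\}$.

(iii) Any geometry and $k\ge k_{\rm id}$: all cubes centered in a certain ball of radius $cL$ inside $\{|\xi|\le L\}$, with $p=1$.

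**Theorem 4.6 (Threshold and minimax rate).** Consider the generic geometry. If $k<R$, then $\mathfrak R\ge c$ for all $N$ and $m$. If $R\le k\le R^2$, then
$$cN^{-\gamma}\le\mathfrak R\le C\big(N^{-\gamma}+\delta+\eta^{\beta+1}\big),\qquad\gamma=\frac{\beta+1}{2\beta+2R^2-k}.$$

The three terms in the upper bound come from estimating the core law, estimating the subspaces, and having finitely many rows.

**Theorem 4.7 (Three phases).** Consider any geometry. Fix $\epsilon>0$ and suppose $\delta+\eta\le N^{-\epsilon}$. With constants that may also depend on $\epsilon$:

(a) if $k<k_{\rm id}$, then $\mathfrak R\asymp1$;

(b) if $k_{\rm id}\le k<k_{\rm st}$, then $\mathfrak R\asymp(\log N)^{-(\beta+1)}$;

(c) if $k\ge k_{\rm st}$, then $\mathfrak R\le CN^{-c}$.

In both theorems the nontrivial upper bounds are attained by $p^*_M$. The lower bounds hold for each fixed admissible pair $(U,V)$, even if it is known, and need no condition on $\delta+\eta$.

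The constants above depend on $R$. The next result shows that the obstruction persists as $R$ grows. For $1\le k\le R$, let $\Delta(k,R)$ be the supremum of $W_1(\mu,\mu')$ over laws on the unit ball whose characteristic functions agree at every matrix of rank at most $k$. No smoothness is imposed. For such a pair, any $k$ entries of $USV^\top$ have the same joint law, whatever $U$ and $V$ are.

**Theorem 4.8 (Dimension-free obstruction).** We have
$$\Delta(k,R)\le\min\{\sqrt2,\;2\sqrt{1-k/R}\},$$
with equality at $k=R-1$. For every $\epsilon\in(0,1)$ there is $\alpha>0$, depending only on $\epsilon$, such that $\Delta(k,R)\ge\sqrt2-\epsilon$ whenever $k\le\alpha R$.

**Remark 4.9 (The price of missing entries).** At $k=R^2$, $\gamma$ equals the complete-data exponent $(\beta+1)/(2\beta+R^2)$ of [14]. At $k=R$ it is more than half of that. So, when the first term dominates, reducing the entries per matrix from $R^2$ to $R$ at most squares the required sample size. Removing one more entry makes learning impossible. Since $W_1\le W_2\le\sqrt{2W_1}$ on the unit ball, the thresholds are the same for the $W_2$ loss of [1].

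## 5 Examples

### 5.1 Random and cosine subspaces

**Corollary 5.1 (Random subspaces).** Let $U,V$ be Haar distributed. With probability at least $1-C/m$ they satisfy Assumption 4.2 for the generic geometry, with $\kappa=C$, $B=C\sqrt{\log m}$ and $\eta\asymp(\log m/m)^{1/R}$. For these parameters and $R\le k<R^2$,
$$\mathfrak R\asymp N^{-\gamma}\quad\text{whenever}\quad(m\log^{10}m)^{1/(1-2\gamma)}\le N\le(m/\log m)^{(2\beta+2R^2-k)/R}.$$

For $k=R$ and $\beta=0$, this range runs from $m^{1+O(R^{-2})}$ to $m^{2R-1}$, up to logarithms.

The simulations of [1] use the first $R$ discrete cosine vectors. Their rescaled rows are $\phi(\cos\frac{\pi(i-1/2)}m)$, where $\phi=(1,\sqrt2T_1,\dots,\sqrt2T_{R-1})$ and the $T_j$ are Chebyshev polynomials. Assumption 4.2 holds with $G=I$, $B=\sqrt{2R}$ and $\eta\asymp1/m$. Theorem 4.7 therefore applies when $m^{1+\epsilon'}\le N\le m^{1/\epsilon'}$, for any fixed $\epsilon'>0$ and large $m$.

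**Proposition 5.2 (Cosine subspaces).** For this geometry and $R\ge4$,
$$k_{\rm id}=\lceil R^2/3\rceil,\qquad R\lceil R/2\rceil\le k_{\rm st}\le(R+1)\lceil R/2\rceil.$$

At the rank $R=24$ used in those simulations, completion needs 576 entries. Learning the law is impossible below 192 entries, logarithmically slow from 192 through 287, and polynomially fast from 300 on. With random subspaces, 24 entries suffice.

### 5.2 Discussion

*Large matrices help.* For fixed $m$ and $k<R^2$, the finitely many row spaces of the $A_n$ lie in a hypersurface. The proof of Theorem 4.7(a) then shows that the risk stays positive as $N\to\infty$. Some term that vanishes only as $m\to\infty$ is thus unavoidable. We do not claim that the terms $\delta$ and $\eta^{\beta+1}$ are sharp.

*Computation.* The net search in Stage I is exponential in $m$. Remark A.1 replaces it by a spectral method when $N\ge CB^8m^2\log N$. Proposition 4.4(i) applies to any generator with density in $\mathcal H$ and small loss, including a normalizing flow. We do not analyze the training of such a network.

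## 6 Conclusions

A matrix distribution with shared low-rank geometry can be learned from samples that are individually impossible to complete. Two ranks of the geometry determine how many entries are needed. For generic subspaces both equal $R$, and the minimax exponent is explicit for every $k$. The analysis assumes exact low rank and uniformly sampled positions. Observation noise, and the exact exponent in the polynomial phase of non-generic geometries, remain open.

## A Proofs

### Proof of Proposition 4.3

For a unit vector $\theta$, Cauchy–Schwarz gives $\mathbb P(|\langle\theta,S\rangle|\le s)\le C\|f\|_2\sqrt s$. Hence $\Sigma\succeq\lambda_0I$ for a constant $\lambda_0>0$, and also $\mathbb E[SS^\top]\succeq\lambda_0I_R$.

*Pilot estimate.* Take the net radius to be $\lambda_0/4$. The set being covered is a Lipschitz image of a bounded set in dimension $2mR+d^2$, so $|\mathcal N|\le e^{Cm}$. Each squared loss lies in $[0,4B^8]$. Its expectation is $|\Theta'-\Theta|^2$ plus a term independent of $\Theta'$. By Hoeffding's inequality and a union bound, with probability at least $1-1/N$,
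$$|\bar\Theta-\Theta|^2\le\lambda_0^2/16+CB^8\sqrt{(m+\log N)/N}\le\lambda_0^2/4 .$$
Put $W=U\otimes V$ and $\bar W=\bar U\otimes\bar V$. The matrix
$$(I-\bar W\bar W^\top)W=(I-\bar W\bar W^\top)(\Theta-\bar\Theta)W\Sigma^{-1}$$
has norm at most $1/2$. Thus $\sigma_{\min}(U^\top\bar U)\,\sigma_{\min}(V^\top\bar V)=\sigma_{\min}(W^\top\bar W)\ge1/2$. Each factor is at most $1$, so each is at least $1/2$.

*Refinement.* Condition on the pilot and put $Y=V^\top\bar V$. Averaging (2) over the four independent indices and over $S$ gives
$$\mathbb EX_i=H^\top u_i,\qquad H=\mathbb E[SYY^\top S^\top]\,U^\top\bar U.$$
Here $\|H\|\le1$ and $\sigma_{\min}(H)\ge\lambda_0/8$.

The vector $X_i$ is a mean of $N/3$ independent terms, each of norm at most $mB^7$ and second moment at most $mB^{14}$. Since $\delta\le c$ implies $m\log N\le N$, Bernstein's inequality gives, with probability at least $1-1/N$,
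$$\max_i|X_i-H^\top u_i|\le C\delta/B^2.$$
It follows that $\|X^\top X/m-H^\top H\|\le C\delta/B^2$. We have $u_i^*=(X^\top X/m)^{-1/2}X_i$, and the inverse square root is Lipschitz on matrices $\succeq cI$. Therefore $|u_i^*-Ou_i|\le C\delta/B$, where $O=(H^\top H)^{-1/2}H^\top$ is orthogonal. The argument for $V$ is symmetric. ∎

**Remark A.1 (Spectral pilot).** The refinement uses only $|\bar u_i|\le B$, $\|\bar U\|\le1$ and $\sigma_{\min}(U^\top\bar U)\ge1/2$, and the same for $V$. Average the matrices whose only nonzero entry is $m^2z_n$, at position $\iota_n$. If $N\ge CB^8m^2\log N$, matrix Bernstein puts this average within a small constant of $\Theta$ in operator norm, with probability at least $1-1/N$.

Its leading rank-$d$ left singular projector is then close to $UU^\top\otimes VV^\top$ in trace norm. So the partial trace of the projector is close to $R\,UU^\top$. Take the top $R$ eigenvectors and shrink the rescaled rows to norm at most $B$. Shrinking does not increase the Frobenius distance to any rotation of $U$, so the result is a valid pilot.

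### Proof of Proposition 4.4

We use the oscillation estimate from irregular sampling theory, in the manner of Feichtinger and Gröchenig. Let $g$ be the Fourier transform of an $L^2$ function supported in the unit ball, and put
$$g^\#(\xi)=\sup_{|\zeta-\xi|\le2}|\nabla g(\zeta)|.$$
Multiplying by a smooth cutoff equal to one on the ball shows that $g=g*\vartheta$ for a fixed Schwartz function $\vartheta$. Hence $g^\#\le|g|*\vartheta^\#$. Young's inequality and the bound $\langle\xi\rangle^{-1}\le\sqrt2\langle\zeta\rangle^{-1}\langle\xi-\zeta\rangle$ give
$$\|g^\#\|_2\le C_d\|g\|_2,\qquad\|g^\#\|_w\le C_d\|g\|_w,\tag{5}$$
with $C_d\ge1$. Set $r_0=1/(2C_d)$.

(i) Take $g=\widehat f-\widehat{f'}$. Since $\Lambda_Qg$ averages values of $g$ in $Q$, we have $|g(\xi)-\Lambda_Qg|\le rg^\#(\xi)$ on $Q$. Therefore
$$\|g\|_w\le\Big(\sum_{Q\in\mathcal Q}w_Q|\Lambda_Qg|^2\Big)^{1/2}+r\|g^\#\|_w+\|g\mathbf 1_{|\xi|>L}\|_w .$$
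The three terms are at most $\sqrt{\mathcal L(f)}+\sqrt{\mathcal L(f')}$, $\frac12\|g\|_w$ and $2FL^{-\beta-1}$, respectively. Rearrange and apply (1).

(ii) Given the positions, $Z_Q$ has variance at most $1/|I_Q|$. Its mean is the average of $\widehat f(A_n^\top t_{nQ})$ over $n\in I_Q$. By (3), $|(A_n-A_n^*)^\top t_{nQ}|\le C\delta\tau_Q\le1$. Thus, for every $\xi\in Q$,
$$|\mathbb EZ_Q-\Lambda_Q\widehat f|\le C\delta\tau_Q\,\widehat f^{\,\#}(\xi)\le C\delta(L/r)^{p-1}\langle\xi\rangle\,\widehat f^{\,\#}(\xi).$$
Square this, integrate against $\langle\xi\rangle^{-2}$ over $Q$, and sum over $Q$. The first bound in (5) completes the proof. ∎

### Proof of Proposition 4.5

*Step 1: a volume bound.* We claim that, for $0<h\le1$,
$$\operatorname{vol}\{\omega\in\Omega:\ |\Phi(\omega,t)-\theta|\le h\text{ for some }|t|\le Ch^{1-p}\}\ge ch^q.\tag{6}$$
The claim is for all unit $\theta$ in cases (i) and (ii), and for all $\theta$ in an open spherical cap in case (iii).

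(i) Fix a unit $\theta_0$. Choose a basis $b_1,\dots,b_R$ with every $\theta_0^\top b_l\ne0$, scaled so that the dual basis $x_1,\dots,x_R$ lies in the open cube. Write $\theta_0^\top b_l=t_lx_l'$ with $x'_l$ in the open cube. Then
$$\theta_0=\sum_{l\le R}t_lx_lx_l'^\top,$$
all $t_l$ are nonzero, and the matrices $x_lx_l'^\top$ are linearly independent. Add $k-R$ interior pairs with $t_l=0$, keeping all $k$ matrices independent. This is possible because rank-one matrices span $\mathbb R^d$.

Work in a small neighborhood of this point $(\omega,t)$. With the other variables fixed, $\Phi$ is an affine bijection in $(x_1',\dots,x_R')\in\mathbb R^d$, and its linear part and inverse are uniformly bounded. So, for $\theta$ near $\theta_0$ and small $h$, the pairs $(\omega,t)$ in the neighborhood with $|\Phi-\theta|\le h$ have volume at least $ch^d$.

By linear independence, for each $\omega$ the admissible $t$ have volume at most $Ch^k$. Fubini's theorem gives (6) with $p=1$ and $q=d-k$. Compactness of the sphere makes the constants uniform in $\theta$, and monotonicity extends the bound to all $h\le1$.

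(ii) Define
$$T(h)=\sup_{|\theta|=1}\ \inf\{|t|:\ |\Phi(\omega,t)-\theta|<h/2\text{ for some }\omega\in\Omega\}.$$
This is finite, by density of $\mathcal C_k$ and compactness of the sphere. It is monotone, and it is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable grows at most polynomially [15, §2.6], so $T(h)<Ch^{1-p}$ for some $p\ge1$. For $|t|\le Ch^{1-p}$, moving $\omega$ by $ch^p$ moves $\Phi$ by at most $h/2$. This gives (6) with $q=2akp$.

(iii) By Baire's theorem, some compact set $\Phi(\Omega\times\{|t|\le T\})$ has nonempty interior. After increasing $T$, it contains a spherical cap. Moving $\omega$ by $ch$ gives (6) with $p=1$ and $q=2ak$.

*Step 2: passing to the sampled rows.* The cube $Q$ contains the ball of radius $\rho=r/(2\sqrt d)$ around $\xi_Q$. Put
$$\zeta=G\xi_QG'^\top,\qquad\theta=\zeta/|\zeta|,\qquad h=\frac{\rho}{3\kappa^2|\zeta|}.$$
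Then $h\le1$ and $h\asymp r/|\xi_Q|$. Suppose that (6) holds at $\theta$.

The products of $2k$ cells that meet the set in (6) have total volume at least $ch^q$. The $2k$ indices of a sample are independent and uniform. By Assumption 4.2(iii), they lie in the index sets of one of these products with probability at least $c\kappa^{-2k}h^q$.

On this event there is $\omega'$, within $C\eta$ of the set in (6), such that $A_n^\top t=G^{-1}\Phi(\omega',t)G'^{-\top}$ for all $t$. By (4), some $|t|\le Ch^{1-p}$ satisfies
$$|\Phi(\omega',t)-\theta|\le h+C\eta h^{1-p}\le2h.$$
For a large enough constant $K$, the vector $t'=|\zeta|t$ has $|t'|\le\tau_Q$. By (3) and (4),
$$|A_n^{*\top}t'-\xi_Q|\le2\rho/3+C\delta\tau_Q\le\rho.$$
So each sample independently sees $Q$ with probability at least $c(r/|\xi_Q|)^q$.

By (4), the expected count is at least $2\sqrt N$. Chernoff's bound and a union bound over at most $CN^d$ cubes prove the claim. In case (iii), the centers for which $\theta$ lies in the cap are those in a fixed open cone. This cone contains a ball of radius $cL$ inside $\{|\xi|\le L\}$. ∎

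### Proof of Theorem 4.6

The case $k<R$ is the lower bound in Theorem 4.7(a), proved below. Assume $k\ge R$.

*Upper bound.* Take $r=r_0$, $p=1$ and
$$L=c\min\{N^{1/(2\beta+2d-k)},\,\delta^{-1},\,\eta^{-1}\}.$$
Since $W_1\le2$, we may assume that $L$ is large. Condition (4) holds with $q=d-k$, because $(d-k)/(2\beta+2d-k)<1/2$. The failure events of Propositions 4.3 and 4.5 contribute $O(1/N)$ to the risk. Outside them, Proposition 4.4(ii) gives
$$\mathbb E[\mathcal L(f)\mid\text{positions}]\le\frac CN\int_{|\xi|\le2L}\langle\xi\rangle^{d-k-2}\,d\xi+C\delta^2\le C\Big(\frac{L^{2d-k-2}}N+\delta^2\Big)\le C(N^{-2\gamma}+\delta^2).$$
Since $\mathcal L(f^*)\le\mathcal L(f)$, Proposition 4.4(i) bounds the conditional expectation of $W_1(f^*,f)$ by $C(N^{-\gamma}+\delta+\eta^{\beta+1})$. Finally, (3) implies
$$W_1(p_M^*,p_M)\le W_1(f^*,f)+C\delta.\tag{7}$$

*Lower bound.* Fix $U,V$. The map $S\mapsto USV^\top$ is an isometry, so distances between hypotheses can be computed in core space. Given the positions, observing $y_n$ is equivalent to observing the projection of $S_n$ onto the row space $E$ of $A_n$. Let $k'=\dim E\le k$.

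Let $b\ne0$ be smooth, with integral zero and support in $\{|x|<1/2\}$. Put $h=\frac12N^{-1/(2\beta+2d-k)}$. For $z\in h\mathbb Z^d$ with $|z|\le1/4$, define
$$b_z(x)=b((x-z)/h),\qquad f_\sigma=f_0+c_1h^\beta\sum_z\sigma_zb_z,\qquad\sigma_z\in\{\pm1\}.$$
The supports are disjoint, so $\|\sum\sigma_zb_z\|_{H^j}\le Ch^{-j}$ for integers $j\ge0$, and for $j=\beta$ by interpolation. For small $c_1$, each $f_\sigma$ lies in $\mathcal H$ and is at least $c$ on $\{|x|\le3/4\}$.

The marginal of $f_\sigma$ on $E$ is at least $c$ on the ball of radius $1/2$. The marginal of $b_z$ is bounded by $Ch^{d-k'}$ and is supported on a subset of that ball of measure at most $Ch^{k'}$. Flipping one sign therefore gives a $\chi^2$ divergence per sample of at most
$$Cc_1^2h^{2\beta+2d-k'}\le Cc_1^2/N.$$
For small $c_1$, neighboring hypotheses thus give data laws within total variation $1/2$.

Testing against the 1-Lipschitz function $ch\sum_z(\sigma_z-\sigma'_z)b_z$ shows that
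$$W_1(f_\sigma,f_{\sigma'})\ge ch^{\beta+1+d}\,\#\{z:\sigma_z\ne\sigma_z'\}.$$
There are at least $ch^{-d}$ signs. Assouad's lemma [16, §2.7] gives risk at least $ch^{\beta+1}\asymp N^{-\gamma}$. ∎

### Proof of Theorem 4.7

We may assume that $N$ is large. For the upper bounds we again discard events of probability $O(1/N)$ and use (7).

*Upper bound in (c).* Take $r=r_0$ and $L=N^\alpha$. For small $\alpha$, condition (4) holds. Propositions 4.4 and 4.5(ii) bound the risk by
$$C\big(L^{d/2}N^{-1/4}+\delta L^{p-1}+L^{-\beta-1}\big)\le CN^{-c}.$$

*Upper bound in (b).* Take $p=1$, $r=N^{-\alpha'}$ and $L=\alpha\log N$, where $\alpha'$ and then $\alpha\le1$ are chosen small. Put $g=\widehat f-\widehat{f^*}$, which is 2-Lipschitz.

By Proposition 4.5(iii), there is a ball $\mathcal B\subset\{|\xi|\le L\}$ of radius $c_2L$ that is covered by cubes of $\mathcal Q$. We have $w_Q\ge cr^dL^{-2}$ and $\sum w_Q|\Lambda_Qg|^2\le4\mathcal L(f)$. Hence
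$$\sup_{\mathcal B}|g|\le2r+CLr^{-d/2}\sqrt{\mathcal L(f)}.$$
Proposition 4.4(ii) gives $\mathbb E\mathcal L(f)\le C(L^dN^{-1/2}+N^{-2\epsilon})$. For small $\alpha'$, therefore, $\mathbb E\sup_{\mathcal B}|g|\le CN^{-\alpha'}$.

Let $P$ be the Taylor polynomial of $g$ at $0$ of degree $\nu-1$. Both densities are supported in the unit ball, so $|g-P|\le2L^\nu/\nu!$ on $\{|\xi|\le L\}$. Chebyshev's extremal inequality, applied on lines through the center of $\mathcal B$, gives $\sup_{|\xi|\le L}|P|\le C_1^\nu\sup_{\mathcal B}|P|$ with $C_1=4/c_2$. Thus
$$\sup_{|\xi|\le L}|g|\le C_1^\nu\sup_{\mathcal B}|g|+4(eC_1L/\nu)^\nu.$$
Take $\nu=\lceil e^2C_1L\rceil$. For small $\alpha$, the right side has expectation $O(N^{-c})$. By (1), the risk is at most $C(L^{d/2}N^{-c}+L^{-\beta-1})\le C(\log N)^{-\beta-1}$.

*Setup for the lower bounds.* Fix $U,V$ and put $\mathcal C=G^{-1}\mathcal C_kG'^{-\top}$. By Assumption 4.2(ii), every possible row space $E$ lies in this symmetric cone. Let $\varrho$ be a smooth even density supported in $\{|x|\le1/4\}$.

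*Lower bound in (a).* A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial [15, §2.8]. Since $\mathcal C_k$ is a cone, we may take a homogeneous such polynomial $P_0$, of positive degree. Put $P(\xi)=P_0(G\xi G'^\top)$ and $b=P(\partial)\varrho$.

Then $b\ne0$, $\int b=0$, and $\widehat b$ vanishes on $\mathcal C$. For small $c$, the densities $f_0\pm cb$ lie in $\mathcal H$ and give identical data laws. Their $W_1$ distance is positive, and it is bounded below uniformly over the compact set of admissible $(G,G')$. Every estimator has risk at least half this distance at one of them.

*Lower bound in (b).* Since $\mathcal C_k$ is not dense, some unit $\theta$ has $\operatorname{dist}(\theta,\mathcal C)\ge c_0$, where $c_0\in(0,1]$ is a constant. Hence $|\xi\pm\lambda\theta|\ge c_0\lambda$ for all $\xi\in\mathcal C$ and $\lambda>0$.

We use an Ehrenpreis-type cutoff. Let $\varrho_\nu$ be $\varrho$ convolved with the law of the mean of $\nu$ independent uniform points of $[-\frac1{4\sqrt d},\frac1{4\sqrt d}]^d$. It is even, uniformly bounded, and supported in $\{|x|\le1/2\}$. Also,
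$$|\widehat{\varrho_\nu}(\zeta)|\le|\widehat\varrho(\zeta)|\min\{1,\,4d\nu/|\zeta|\}^\nu.\tag{8}$$
Put $\lambda=4ed\nu/c_0$ and
$$b(x)=\lambda^{-\beta}\varrho_\nu(x)\sin(\lambda\langle\theta,x\rangle).$$
Then $\int b=0$ and $\|b\|_\infty+\|b\|_{H^\beta}\le C$. So $f_\pm=f_0\pm cb$ lie in $\mathcal H$ for small $c$. By (8),
$$|\widehat b(\xi)|\le e^{-\nu}\big(|\widehat\varrho(\xi+\lambda\theta)|+|\widehat\varrho(\xi-\lambda\theta)|\big)\qquad\text{for }\xi\in\mathcal C .$$

A Schwartz function has uniformly bounded integrals over affine subspaces. By Fourier inversion on $E$, the marginal of $b$ on $E$ is bounded by $Ce^{-\nu}$. It is supported in the unit ball, so the two data laws are within total variation $CNe^{-\nu}$. This is at most $1/2$ for $\nu=\lceil\log N+C\rceil$.

Testing against $\lambda^{-1}\sin(\lambda\langle\theta,x\rangle)$ and using (8) gives
$$W_1(f_+,f_-)\ge c\lambda^{-\beta-1}\big(1-\widehat{\varrho_\nu}(2\lambda\theta)\big)\ge c'(\log N)^{-\beta-1}.$$
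Le Cam's two-point method finishes the proof. ∎

### Proof of Theorem 4.8

*Upper bounds.* The two laws have the same mean, so the independent coupling has $\mathbb E|S-S'|^2\le2$.

For the second bound, pick a uniformly random set $J$ of $k$ columns. These columns have the same joint law under $\mu$ and $\mu'$, so we can couple $S$ and $S'$ to agree on them. Then
$$\mathbb E|S-S'|^2\le2\,\mathbb E|S_{J^c}|^2+2\,\mathbb E|S'_{J^c}|^2\le4(1-k/R).$$

*The case $k=R-1$.* Let $\mu_\pm$ be the laws of $O/\sqrt R$, where $O$ is Haar orthogonal conditioned on $\det O=\pm1$. If $\operatorname{rank}\xi<R$, some hyperplane reflection $H$ satisfies $\xi H=\xi$. The map $O\mapsto OH$ exchanges the two laws and preserves $\langle\xi,O\rangle$. So their characteristic functions agree at $\xi$.

If $\det O\ne\det O'$, then $O^\top O'$ has eigenvalue $-1$, and $|O-O'|\ge2$. Hence $W_1(\mu_+,\mu_-)\ge2/\sqrt R$.

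*The case $k\le\alpha R$.* We combine a dimension count, as in Maiorov's lower bounds for ridge approximation, with polynomial smoothing in the style of Newman and Shapiro. Put $\epsilon'=\epsilon/4$ and $\nu=\lceil2d/\epsilon'^2\rceil$.

Let $\mathcal X$ be a maximal subset of the unit sphere with pairwise inner products at most $\epsilon'$. A cap $\{\langle x,\cdot\rangle>\epsilon'\}$ has measure at most $e^{-d\epsilon'^2/2}$, so $|\mathcal X|\ge e^{d\epsilon'^2/2}$. Distinct points of $\mathcal X$ are at least $\sqrt2-2\epsilon'$ apart.

Let $\mathcal P$ be the span of the functions $x\mapsto\langle\xi,x\rangle^j$ with $0\le j\le\nu$ and $\operatorname{rank}\xi\le k$. Write $\xi=YZ^\top$ with $Y,Z\in\mathbb R^{R\times k}$, and expand in monomials in the $2Rk$ entries of $Y$ and $Z$. This gives
$$\log\dim\mathcal P\le\log\binom{2\nu+2Rk}{2Rk}\le2d\,\frac kR\,\log\Big(e+\frac{3eR}{\epsilon'^2k}\Big)<\frac{d\epsilon'^2}2$$
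when $k/R\le\alpha(\epsilon)$. So some nonzero signed measure on $\mathcal X$ annihilates $\mathcal P$. Since $1\in\mathcal P$, we can normalize it as $\sigma_+-\sigma_-$, where $\sigma_\pm$ are probability measures with disjoint supports. Thus $W_1(\sigma_+,\sigma_-)\ge\sqrt2-2\epsilon'$.

Let $\mu_\pm$ be the images of $\sigma_\pm$ under the Markov kernel $\mathsf K(x,dy)\propto(1+\langle x,y\rangle)^\nu\,dy$ on the sphere. Under this kernel, $|x-y|^2/4$ has the Beta$(\frac{d-1}2,\nu+\frac{d-1}2)$ law. Therefore
$$\mathbb E|x-y|^2=\frac{2(d-1)}{\nu+d-1}\le\epsilon'^2,\qquad W_1(\mu_+,\mu_-)\ge\sqrt2-4\epsilon'=\sqrt2-\epsilon.$$

Finally, $x\mapsto\int e^{\mathrm i\langle\xi,y\rangle}\mathsf K(x,dy)$ is a polynomial of degree at most $\nu$, invariant under the orthogonal maps of $\mathbb R^d$ that fix $\xi$. On the sphere it is therefore a polynomial of degree at most $\nu$ in $\langle\xi,x\rangle$. If $\operatorname{rank}\xi\le k$, its real and imaginary parts agree there with elements of $\mathcal P$. Hence $\widehat\mu_+(\xi)=\widehat\mu_-(\xi)$. ∎

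### Proof of Corollary 5.1

Write $U=\Gamma(\Gamma^\top\Gamma)^{-1/2}$ with $\Gamma$ standard Gaussian, and take $G=(\Gamma^\top\Gamma/m)^{1/2}$. The vectors $Gu_i$ are then the i.i.d. rows of $\Gamma$. Standard Gaussian tail bounds give the claims on $G$ and $B$, and the shape condition is automatic.

Each cell has Gaussian mass at least $c\eta^R$. Chernoff's bound and a union bound over the cells give the spread condition once $\eta^R\ge C\log m/m$. In the stated range of $N$, both $\delta$ and $\eta^{\beta+1}$ are $O(N^{-\gamma})$. Apply Theorem 4.6. ∎

### Proof of Proposition 5.2

Identify $\xi$ with a linear functional on the polynomials of degree less than $R$ in each of $x$ and $x'$. Then $\mathcal C_k$ consists of the real combinations of $k$ evaluations at points of $[-1,1]^2$.

*Identification rank.* By Sard's theorem and the submersion theorem, $\mathcal C_k$ has nonempty interior exactly when some $d\times d$ minor of the Jacobian of $\Phi$ is a nonzero polynomial. Equivalently, the $k$th complex secant variety of $\mathbb P^1\times\mathbb P^1$, embedded in bidegree $(R-1,R-1)$, fills its ambient space.

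By [13, Corollary 2.3], the least such $k$ in bidegree $(a_1,a_2)$ is $\lceil(a_1+1)(a_2+1)/3\rceil$, unless one degree is $2$ and the other is even. The exception does not occur for $R\ge4$.

*Lower bound on the stability rank.* We use a signature argument in the tradition of Sylvester and Reznick. Put $\nu=\lceil R/2\rceil$ and $\nu'=\lfloor R/2\rfloor$. Let $\xi_0$ be integration over $[2,3]\times[0,1]$. For all $\xi$ near $\xi_0$, two quadratic forms are positive definite:

- $P\mapsto\xi(P^2)$, on polynomials of bidegree at most $(\nu-1,\nu-1)$;
- $P\mapsto\xi((x-1)P^2)$, on polynomials of bidegree at most $(\nu'-1,\nu-1)$.

Suppose such a $\xi$ lies in $\mathcal C_k$. If fewer than $\nu^2$ weights were positive, a nonzero $P$ vanishing at their nodes would give $\xi(P^2)\le0$. If fewer than $\nu\nu'$ weights were negative, a nonzero $P$ vanishing at their nodes would give $\xi((x-1)P^2)\le0$, because $x\le1$ at every node. Hence $k\ge\nu^2+\nu\nu'=R\nu$. For smaller $k$, the set $\mathcal C_k$ misses a neighborhood of $\xi_0$.

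*Upper bound on the stability rank.* Choose distinct $x_0,\dots,x_R\in[-1,1]$. By Lagrange interpolation, any $\xi$ can be written as $\sum_l\mathrm{ev}_{x_l}\otimes\xi_l$. The $R$th divided difference gives a relation $\sum_lc_l\,\mathrm{ev}_{x_l}=0$ with all $c_l\ne0$. Let $\ell$ be integration over $[-1,1]$. For every $\lambda>0$,
$$\xi=\sum_{l=0}^R\lambda c_l\,\mathrm{ev}_{x_l}\otimes\Big(\ell+\frac{\xi_l}{\lambda c_l}\Big).$$

The $\nu$-point Gauss–Legendre rule represents $\ell$ up to degree $2\nu-1\ge R-1$, with distinct interior nodes and nonzero weights. The Jacobian of the first $2\nu$ moments with respect to the nodes and weights is a rescaled confluent Vandermonde matrix, so it is invertible. Every functional near $\ell$ is therefore a combination of $\nu$ evaluations in $[-1,1]$. Taking $\lambda$ large shows that $\xi\in\mathcal C_{(R+1)\nu}$. ∎
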